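\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ARE}{e_{\rm avg}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}
\newenvironment{pf}{{\bf Proof: \ }}{\hfill\QED}

\begin{document}

\title{Degree Correlations Shift the Critical Exponent of
Interdependent Security in Scale-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether {\em degree correlations} can decide if a large
network of strategic agents stays secure. The agents play a finite
game on the dependence graph itself, and infections travel any
number of hops. We assume that an agent facing risk $r$ chooses an
infection probability of order $r^{-\chi}$, where $0<\chi<1$, and we
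measure security by La's {\em average risk exposure} (ARE).

For a standard family of scale-free random graphs with tunable
assortativity, we determine exactly when the ARE at Nash equilibria
stays bounded as the network grows. The critical degree exponent is
$3-\chi$ under neutral mixing. Assortativity raises it toward
$1+1/\chi$, and disassortativity lowers it as far as
$2+(1-\chi)/(1+\chi-\chi^2)$. In assortative random graphs with any
convex mixing profile, the transition occurs when agents of degree
$d$ begin to have neighbors of degree $d^{1/(1-\chi)}$. Beyond that
point, a positive fraction of all agents face unbounded risk.
Finally, we bound the ARE of an arbitrary graph by degree moments and
find the sharp exponents for the best and the worst scale-free
networks.
\end{abstract}

\section{Introduction}

In {\em interdependent security} (IDS) \cite{KH}, each agent pays for
its own protection, while the risk it faces depends on how well the
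others are protected. Who can harm whom is described by a {\em
dependence graph}. Many such graphs have heavy-tailed degrees and
show {\em network mixing}: neighbors tend to have similar degrees
(assortativity) or dissimilar ones (disassortativity) \cite{Newman}.

La \cite{La} asked whether such correlations are good or bad when
agents are strategic. He measured security by the {\em average risk
exposure} (ARE), the expected number of attacks per directed edge. In
his case study, an agent facing risk $r$ chooses an infection
probability proportional to $r^{-\chi}$, and assortativity is harmful
when $\chi<1$. That analysis is local around a neutral graph. It also
replaces the graph by a population game, the contagion by a function
of first-hop attacks, and the correlations by a postulated {\em
mixing vector}. It therefore leaves open what actual correlations do
to actual cascades, and whether the effect can be large.

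We show that the effect can be a {\em phase transition}. With the
degree distribution fixed, one mixing pattern can keep the
equilibrium ARE bounded while another makes it grow without limit
with the size of the network. Two opposing forces set the threshold.

\noindent $\diamond$ {\bf A provider and its clients:}
A service provider with many clients meets many strains of malware.
It invests heavily, but when $\chi<1$ it is still infected more often
than a small firm. If providers are linked to each other, their risks
{\em amplify} one another. On the other hand, a small client gets
most of its risk from the provider and invests accordingly. It then
passes fewer of its own infections upward, and so {\em shields} the
provider. A model in which investments depend only on one's own
degree cannot represent this response to a particular neighbor.

\subsection{Summary and main contributions}

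We assume that investments are not capped, that separate direct
attacks spread independently with additive costs, and that the
optimal infection probability is of order $r^{-\chi}$ with
$0<\chi<1$. All results hold for every Nash equilibrium (NE).

{\bf S1.} For scale-free random graphs with the tunable kernel of
\cite{JKM,KSBL}, we give an explicit necessary and sufficient
condition for a bounded ARE, including the critical case
(Theorem~\ref{thm:1}). The critical degree exponent increases with
assortativity, from $2+(1-\chi)/(1+\chi-\chi^2)$ through $3-\chi$ at
neutral mixing toward $1+1/\chi$. In the bounded phase we also find
the exponent with which risk grows with degree.

{\bf S2.} For random graphs with a general mixing profile, we show
that disassortativity keeps the ARE bounded at all degree exponents
above $3-\chi$, and that assortativity cannot do so at any exponent
below it. For convex assortative profiles we locate the transition:
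it occurs when agents of degree $d$ acquire neighbors of degree
$d^{1/(1-\chi)}$ (Theorem~\ref{thm:2}).

{\bf S3.} For arbitrary graphs we bound the ARE on both sides by
degree moments (Theorem~\ref{thm:3}). We then find the sharp
exponents at which all, all non-assortative, some locally tree-like,
and some scale-free networks have a bounded ARE
(Theorem~\ref{thm:4}). The family in S1 sweeps the whole range of
critical exponents that is possible for locally tree-like networks.

Section~\ref{sec:rel} reviews earlier work.
Sections~\ref{sec:model} and \ref{sec:ARE} define the game, the
metric and the graphs, and Section~\ref{sec:pre} collects tools. The
results are stated in Section~\ref{sec:main}, proved in
Section~\ref{sec:proofs} and illustrated in Section~\ref{sec:num}.

\section{Related literature}\label{sec:rel}

Without strategic agents, the mean-field epidemic threshold of a
scale-free network vanishes when the degree exponent is at most three
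\cite{PV}. Bogu\~n\'a et al.\ \cite{BPV} argued that correlations
between neighbors do not change this. Newman \cite{Newman} and
V\'azquez and Moreno \cite{VM} studied percolation on correlated
graphs. Protection that grows with degree can restore a threshold
\cite{DB,Hoo}, and Bartha et al.\ \cite{BKV} treat degree-penalized
contact processes rigorously. In these models protection is a {\em
prescribed} function of degrees. Prescribing an infection probability
$d^{-\chi}$ on a neutral graph suggests the value $3-\chi$. We prove
that this value is correct at equilibrium, although the equilibrium
infection probabilities turn out to follow a different power of $d$.

Our game is, up to the scaling of attacks, the random-attack game of
Acemoglu et al.\ \cite{AMO}, which has a binary-action predecessor in
\cite{ACY}. The factorization of an agent's infections into its own
vulnerability and a network term comes from \cite{AMO}. Lelarge and
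Bolot \cite{LB} brought local tree limits to security games.
Degree-based mean-field games are studied in \cite{LaTON,LM,HS}, and
\cite{HS} pays special attention to uncorrelated power-law networks.

The closest work is \cite{La}, from which we take the question, the
cost function, the metric and the exponent $\chi$. We know of no
earlier result that locates a phase transition of equilibrium risk as
a function of degree correlations. Our proofs use the Harris and van
den Berg--Kesten (BK) inequalities \cite{Harris,BK}. They also use
two familiar devices: expansion along self-avoiding paths, and
climbing through vertices of rapidly growing weight, as in the study
of distances in scale-free graphs \cite{vdH}.

\section{Model}\label{sec:model}

The dependence graph $G$ is a finite simple graph with $n$ agents and
at least one edge. We write $j\sim i$ for adjacency and $d_i$ for the
degree of $i$. Agent $i$ chooses an investment $a_i\ge0$ and then has
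infection probability $p_i=p(a_i)$. The symbols $\lesssim$, $\gtrsim$
and $\asymp$ hide positive constants that depend only on fixed
parameters. Table~\ref{tab:not} lists the main notation.

\begin{table}[h]
\centering
\begin{tabular}{l|l}
\hline
$\tau$, $\beta$ & Direct and indirect attack probabilities\\
$r_i$ & Risk of agent $i$\\
$r_i^S$ & Risk of $i$ when the agents in $S$ are deleted\\
$y_i$ & Expected number of infections of $i$ ($y_i=p_ir_i$)\\
$\chi$, $\alpha$ & Effectiveness of security measures; $\alpha=1-\chi$\\
$\theta$ & Tail index; the degree exponent is $2+\theta$\\
$J$ & Mixing profile\\
$\sigma$ & Mixing parameter; smaller is more assortative\\
\hline
\end{tabular}
\caption{Notation.}\label{tab:not}
\end{table}

$\bullet$ {\bf Attacks --}
Each agent suffers a {\em direct} attack with probability
$\tau\in(0,1]$. Every direct attack starts its own {\em incident},
such as a new strain of malware, and incidents spread independently.
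When an incident first reaches agent $i$, it infects $i$ with
probability $p_i$. Further attacks on $i$ in the same incident have
no effect. An infected agent launches an {\em indirect} attack on
each neighbor independently with probability $\beta\in(0,1]$. There
is no limit on the number of hops.

$\bullet$ {\bf Risk --}
The {\em risk} $r_i$ is the expected number of incidents that reach
$i$. In one incident only the first use of an edge matters, so the
usual percolation description applies. Declare each vertex $v$ open
with probability $p_v$ and each edge open with probability $\beta$,
independently. Write $k\leadsto i$ if $k=i$, or if there is a path
from $k$ to $i$ whose edges, and whose vertices other than $i$, are
all open. Then
\begin{equation}\label{eq:risk}
r_i=\tau\sum_k\Prob(k\leadsto i)\in[\tau,\tau n].
\end{equation}
The risk does not depend on $a_i$. The expected number of infections
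of agent $i$ is $y_i=p_ir_i$.

$\bullet$ {\bf Cost function --}
Each infection costs $L>0$, so agent $i$ minimizes
$r_iL\,p(a_i)+a_i$. Let $I^{\rm opt}(r)$ be the minimizer at risk $r$,
and let $p^\star(r)=p(I^{\rm opt}(r))$.

\begin{assm}\label{as:1}
The function $p:[0,\infty)\to(0,1]$ is continuous, decreasing and
strictly convex. For some $\chi\in(0,1)$ and $\nu\ge1$,
\[
\nu^{-1}r^{-\chi}\le p^\star(r)\le\nu r^{-\chi}
\quad\text{for all } r\ge\tau .
\]
\end{assm}

This assumption is in force throughout, and we set
\[
\alpha:=1-\chi .
\]
The function $p(a)=\epsilon^\gamma/(a+\epsilon)^\gamma$ used in the
numerical study of \cite{La} satisfies it with
$\chi=\gamma/(\gamma+1)$, for every $\gamma>0$. If instead
$p^\star(r)\lesssim1/r$, then all $y_i$ are bounded on every graph and
there is no transition to study.

$\bullet$ {\bf Nash equilibria --}
An NE is a profile with $a_i=I^{\rm opt}(r_i)$ for all $i$. One exists
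by Brouwer's theorem, since $I^{\rm opt}$ is continuous and the risks
are continuous and bounded. We do not need uniqueness. At every NE,
\begin{equation}\label{eq:y}
\nu^{-1}r_i^\alpha\le y_i\le\nu r_i^\alpha .
\end{equation}

\section{Average risk exposure and network mixing}\label{sec:ARE}

\subsection{Average risk exposure}

As in \cite{La}, the ARE is the expected number of indirect attacks
divided by the number of directed edges. In our model it is exactly
\[
\ARE=\beta\,\frac{\sum_id_iy_i}{\sum_id_i}.
\]

\begin{defn}
Consider a sequence of graphs, possibly random. The ARE is {\em
bounded} if its supremum over NEs is bounded in probability. It {\em
diverges} if its infimum over NEs tends to infinity in probability.
Risk is {\em systemic} if there is $\delta>0$ such that, for every
$T$, with probability tending to one, at least a fraction $\delta$ of
the agents have risk at least $T$ at every NE.
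\end{defn}

\subsection{Random graphs with degree correlations}

We use inhomogeneous random graphs \cite{BJR}. Fix $\theta>0$. The
agents have independent weights $W_1,\dots,W_n$ with law $\mu$, where
$\mu([x,\infty))=x^{-1-\theta}$ for $x\ge1$. Given the weights, the
edges $ij$ of $G_n$ are present independently with probabilities
$\min\{1,K(W_i,W_j)/n\}$. The kernel $K$ is symmetric, positive and
almost everywhere continuous. Let
\[
N(x,z)=\int_{[z,\infty)}K(x,x')\,\mu(dx').
\]
This is the limiting mean number of neighbors of weight at least $z$
of an agent of weight $x$.

\begin{assm}\label{as:2}
For $x,z\ge1$, we have $N(x,1)\asymp x$ and
$N(x,z)\lesssim x^{1+\theta}z^{-\theta}$. There is a continuous
$J:[0,\infty)\to[0,\infty)$ such that, for each $\kappa\ge0$,
\[
N(x,x^\kappa)=x^{1-J(\kappa)+o(1)}\quad\text{as }x\to\infty.
\]
\end{assm}

The first condition says that weight is comparable to expected
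degree, so the degree exponent is $2+\theta$. The second follows from
the first if $N(x,z)$ is nondecreasing in $x$, because
$\int N(x,z)\,\mu(dx)\asymp z^{-\theta}$ by symmetry.

We call $J$ the {\em mixing profile}. It is nondecreasing and
$J(0)=0$. The neutral kernel $K=xx'$ has $J(\kappa)=\theta\kappa$. We
call a profile {\em assortative} if $J(\kappa)\le\theta\kappa$ for
all $\kappa$, and {\em disassortative} if $J(\kappa)\ge\theta\kappa$
for all $\kappa$.

The main example is the {\em tunable kernel} \cite{JKM,KSBL}, which
we parametrize by $\sigma>0$ as
\begin{equation}\label{eq:K}
K(x,x')\asymp\max(x,x')\,\min(x,x')^{1+\theta-\sigma}.
\end{equation}
Here $N(x,z)\asymp xz^{-\sigma}$ for $z\le x$, and
$N(x,z)\asymp x^{1+\theta-\sigma}z^{-\theta}$ for $z\ge x$. Hence
Assumption~\ref{as:2} holds with
\begin{equation}\label{eq:J}
J(\kappa)=\sigma\min(\kappa,1)+\theta(\kappa-1)_+ .
\end{equation}
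The graph is assortative for $\sigma<\theta$, neutral for
$\sigma=\theta$ and disassortative for $\sigma>\theta$. All values of
$\sigma$ can be realized with the {\em same} limiting degree
distribution.\footnote{Let $K_0$ be the right side of (\ref{eq:K}),
with associated function $N_0$. Fix $\lambda>0$. For small
$\varepsilon$, $f(x)=\lambda x-\varepsilon N_0(x,1)\asymp x$. Choose
$x_0$ that splits $\int f\,d\mu$ into two equal parts $m$. Add
$f(x)f(x')/m$ to $\varepsilon K_0$ when exactly one of $x,x'$ exceeds
$x_0$. The result satisfies (\ref{eq:K}) and has $N(x,1)=\lambda x$.}

\section{Preliminaries}\label{sec:pre}

$\bullet$ {\bf Inequalities for risks: }
For $i\notin S$, let $r_i^S$ be the risk (\ref{eq:risk}) computed in
$G-S$ with the same investments. Thus $\tau\le r_i^S\le r_i$. We write
$r_j^i$ for $r_j^{\{i\}}$. The next two lemmas hold for all
investment profiles. The three lemmas of this section are proved in
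Section~\ref{sec:pflem}.

\begin{lemma}\label{lem:basic}
On every graph,
\begin{align}
r_i^S&\le\tau+\beta\sum_{j\sim i,\ j\notin S}p_j\,r_j^{S\cup\{i\}},
\label{eq:union}\\
r_j&\ge\beta y_i\qquad\quad\text{for }j\sim i,\label{eq:harris}\\
r_j&\le r_j^i+y_i\quad\ \text{for }j\ne i.\label{eq:del}
\end{align}
\end{lemma}

Away from short cycles, (\ref{eq:union}) is tight up to a factor of
two. No assumption is made on the rest of the graph.

\begin{lemma}\label{lem:add}
If $\ell\ge2r_i/\tau$ is an integer and $i$ lies on no cycle of length
at most $2\ell$, then $r_i\ge\frac\beta2\sum_{j\sim i}p_jr_j^i$.
\end{lemma}

At an NE this gives two local rules that force a large risk. Let
$C_0=4\nu^2/(\beta\tau)$.

\begin{lemma}\label{lem:rule}
Let $T>0$, and suppose that $i$ lies on no cycle of length at most
$2\lceil2T/\tau\rceil$. At any NE, $r_i\ge T$ if either
\begin{itemize}
\item[(a)] $d_i\ge C_0T^{1+\alpha\chi}$, or
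\item[(b)] for some $U\ge C_0T^\alpha$, at least $C_0TU^{-\alpha}$
neighbors of $i$ have risk at least $U$.
\end{itemize}
\end{lemma}

$\bullet$ {\bf The local limit: }
Let $\cT$ be the following random tree. Its root $o$ has a weight with
law $\mu$. The weights of the children of a vertex of weight $x$ form
a Poisson process with intensity $K(x,x')\mu(dx')$, independently for
different vertices. We use the local convergence of $G_n$ to $\cT$
\cite[Ch.~3]{vdH}, \cite{BJR}: for each $k$, the empirical
distribution of an agent's weight together with its rooted radius-$k$
neighborhood converges weakly, in probability, to the corresponding
law for the root of $\cT$.

In particular, a positive fraction of the agents are not isolated.
Since also $\E\sum_id_i\lesssim n$, both $n^{-1}\sum_id_i$ and its
reciprocal are bounded in probability.

\section{Main Analytical Results}\label{sec:main}

Our first result is the complete phase diagram of the ARE for the
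tunable kernel. Define
\begin{equation}\label{eq:b}
b_\sigma=\max\left\{\frac{1-\sigma}{\chi},\
\frac{1-\alpha\sigma}{1-\alpha^2},\ \frac1{1+\alpha\chi}\right\}.
\end{equation}

\begin{theorem}\label{thm:1}
Let $K$ satisfy (\ref{eq:K}).
\begin{itemize}
\item[(a)] The ARE of $G_n$ is bounded if $\theta>\alpha b_\sigma$ and
diverges if $\theta\le\alpha b_\sigma$.
\item[(b)] Risk is systemic if $\theta<\alpha(1-\sigma)/\chi$.
\item[(c)] Let $\theta>\alpha b_\sigma$. For each $b>b_\sigma$,
uniformly in $n$ and $x$,
\[
\E\big[\textstyle\sup_{\rm NE}r_i\mid W_i=x\big]\lesssim x^b .
\]
Conversely, there is $c>0$ such that, for each large $x$, with
probability tending to one, at least a third of the agents with
weight in $[x,2x]$ have risk at least $cx^{b_\sigma}$ at every NE.
\end{itemize}
\end{theorem}
\begin{pf}
See Section~\ref{sec:pf1}.
\end{pf}

Since $b_\sigma$ is nonincreasing in $\sigma$, greater assortativity
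can move a network only from the bounded phase to the divergent one.
For $\sigma=\theta$, the condition for boundedness reduces to
$\theta>\alpha$, that is, to a degree exponent above $3-\chi$.

The next result covers other mixing patterns. Let
\[
\Delta=\max_{\alpha\le\kappa\le1/\alpha}
\big[1-J(\kappa)-\theta(1/\alpha-\kappa)\big].
\]

\begin{theorem}\label{thm:2}
Let $K$ satisfy Assumption~\ref{as:2}.
\begin{itemize}
\item[(a)] If $\Delta>0$, the ARE diverges. If $J(1/\alpha)<1$, risk is
moreover systemic. This includes every assortative profile with
$\theta<\alpha$.
\item[(b)] If $J$ is disassortative and $\theta>\alpha$, the ARE is
bounded.
\item[(c)] If $J$ is convex, its left derivative at $\alpha$ is at
most $\theta/\alpha$, and $\Delta<0$, then the ARE is bounded.
\end{itemize}
In particular, for a convex assortative profile, the ARE is bounded if
$J(1/\alpha)>1$, and risk is systemic if $J(1/\alpha)<1$.
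\end{theorem}
\begin{pf}
See Section~\ref{sec:pf2}.
\end{pf}

The last two conditions have a direct meaning. A typical agent of
large weight $x$ has no neighbor of weight at least $x^{1/(1-\chi)}$ in
the first case, and has many in the second.

We now drop the randomness of the graph. Let $\langle\cdot\rangle$
denote the average over directed edges $(i,j)$, and put
\[
M(s,t)=\langle d_i^sd_j^t\rangle,\qquad M(s)=M(s,0).
\]
The moment $M(s)$ depends only on the degrees, while $M(s,t)$ also
reflects their correlations.

\begin{theorem}\label{thm:3}
Let $s,t\ge0$ satisfy $s+\alpha t=\alpha/\chi$. On every graph and at
every NE,
\[
M\Big(\frac{\alpha}{1+\chi}\Big)\lesssim\ARE\lesssim
M(s)^\chi M(s,t)^\alpha ,
\]
with constants that depend only on $\tau,\beta,\nu,\chi$.
\end{theorem}
\begin{pf}
See Section~\ref{sec:pf3}.
\end{pf}

For a deterministic sequence of graphs, let
$F_n(x)=\langle{\bf 1}\{d_i\ge x\}\rangle$ in the $n$th graph. The
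sequence has {\em tail index} $\theta$ if, for $x\ge1$,
\[
\sup_nF_n(x)\lesssim x^{-\theta},\qquad
\liminf_nF_n(x)\gtrsim x^{-\theta}.
\]
It is {\em non-assortative} if
$\langle{\bf 1}\{d_i\ge x,\,d_j\ge x'\}\rangle\le F_n(x)F_n(x')$ for all
$n,x,x'$. It is {\em locally tree-like} if, for each $\ell$, the
fraction of directed edges $(i,j)$ with $i$ on a cycle of length at
most $\ell$ tends to zero.

\begin{theorem}\label{thm:4}
Among the sequences with tail index $\theta>0$, the ARE is bounded
\begin{itemize}
\item[(a)] for all of them iff $\theta>\alpha/\chi$;
\item[(b)] for all non-assortative ones iff $\theta>\alpha/(1-\alpha^2)$;
\item[(c)] for some locally tree-like one iff
$\theta>\alpha/(1+\alpha\chi)$;
\item[(d)] for at least one of them iff $\theta>\alpha/(1+\chi)$.
\end{itemize}
\end{theorem}
\begin{pf}
See Section~\ref{sec:pf4}.
\end{pf}

The thresholds in (a) and (c) are the two ends of the range of
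$\alpha b_\sigma$. The examples that attain (a) and (d) are unions of
regular graphs of large girth and unions of cliques. Both are
perfectly assortative. Thus, once short cycles are allowed,
assortativity is compatible with the worst critical exponent and also
with the best.

\subsection{Case study -- where the risk of a hub comes from}

The three terms of (\ref{eq:b}) have an informal explanation. Let
$r(d)$ be the typical risk at degree $d$. Such an agent is infected
about $r(d)^\alpha$ times.

{\bf Case 1: Other hubs -- $\sigma\le\alpha$.}
A hub has about $d^{1-\sigma}$ neighbors of its own size. Hence
$r(d)\approx d^{1-\sigma}r(d)^\alpha$.

{\bf Case 2: Mid-sized neighbors --
$\alpha\le\sigma\le1/(1+\alpha\chi)$.}
Neighbors of degree below $d^\alpha$ get most of their risk from the
hub, and their response shields it. The main contribution comes from
the $d^{1-\alpha\sigma}$ neighbors at the border of this range. Hence
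$r(d)\approx d^{1-\alpha\sigma}r(d^\alpha)^\alpha$.

{\bf Case 3: Small neighbors -- $\sigma\ge1/(1+\alpha\chi)$.}
Each of about $d$ small neighbors has risk $r(d)^\alpha$ and infection
probability $r(d)^{-\alpha\chi}$. Hence
$r(d)\approx d\,r(d)^{-\alpha\chi}$.

The risk per neighbor therefore scales as $d^{b_\sigma-1}$. This is
the power form assumed for the mixing vector in the numerical study of
\cite{La}, with the exponent now derived from the graph. In a neutral
graph in the bounded phase, $\sigma=\theta>\alpha$ and so $b_\sigma<1$.
Because of shielding, risk per neighbor falls with degree even without
degree correlations.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proofs of Lemmas \ref{lem:basic}--\ref{lem:rule}}
\label{sec:pflem}

{\em Lemma \ref{lem:basic}.}
For $k\ne i$ and $j\sim i$, let $A_{kj}$ be the event that $j$ and the
edge $ij$ are open and $k\leadsto j$ in $G-i$. Then
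\begin{equation}\label{eq:A}
\{k\leadsto i\}=\bigcup_{j\sim i}A_{kj},\quad
\tau\sum_{k\ne i}\Prob(A_{kj})=\beta p_jr_j^i .
\end{equation}
The union bound, applied in $G-S$, gives (\ref{eq:union}).

If $k\leadsto i$ and both $i$ and $ij$ are open, then $k\leadsto j$.
Increasing events are positively correlated under a product measure
\cite{Harris}. Hence $\Prob(k\leadsto j)\ge\beta p_i\Prob(k\leadsto i)$,
which gives (\ref{eq:harris}).

If $k\leadsto j$ holds in $G$ but not in $G-i$, then $k\leadsto i$ and
$i$ is open. These two events are independent, which gives
(\ref{eq:del}).

{\em Lemma \ref{lem:add}.}
Call a path open if all its vertices and edges are open. An {\em arm}
at $j\sim i$ is an open path in $G-i$ that starts at $j$ and has $\ell$
vertices. Let $B_j$ be the event that $ij$ is open and there is an arm
at $j$.

By hypothesis, every path in $G-i$ between two distinct neighbors of
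$i$ has at least $2\ell$ vertices. Arms at distinct neighbors are
therefore disjoint. On $B_j$, every vertex $k$ of the arm satisfies
$k\leadsto i$. Consequently,
\begin{equation}\label{eq:arms}
\sum_{j\sim i}\Prob(B_j)\le\frac{r_i}{\tau\ell}\le\frac12 .
\end{equation}

Suppose that $A_{kj}$ and $A_{kj'}$ both occur, with $j\ne j'$. Then $j$
and $j'$ are joined by an open path in $G-i$, whose two ends give
disjoint arms at $j$ and $j'$. Follow an open path in $G-i$ from $k$ to
$j$ until it first meets one of these arms. If it meets the arm at $j$,
then $A_{kj}$ and $B_{j'}$ are witnessed by disjoint sets of open
vertices and edges. Otherwise the same holds for $A_{kj'}$ and $B_j$.
By the BK inequality \cite{BK}, the probability that two increasing
events occur disjointly is at most the product of their probabilities.
Thus
\[
\Prob(A_{kj}\cap A_{kj'})\le
\Prob(A_{kj})\Prob(B_{j'})+\Prob(A_{kj'})\Prob(B_j).
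\]
Bonferroni's inequality and (\ref{eq:arms}) now give
$\Prob(k\leadsto i)\ge\frac12\sum_j\Prob(A_{kj})$. Sum over $k$ and use
(\ref{eq:A}).

{\em Lemma \ref{lem:rule}.}
Suppose that $r_i<T$. Then $T>\tau$, so $\tau\le T^\alpha$. Also
$y_i\le\nu T^\alpha$, and Lemma~\ref{lem:add} applies with
$\ell=\lceil2T/\tau\rceil$.

For (a), use (\ref{eq:del}) and the fact that $u(u+c)^{-\chi}$ increases
in $u$. Every neighbor $j$ satisfies
\[
p_jr_j^i\ge\frac{r_j^i}{\nu(r_j^i+\nu T^\alpha)^\chi}
\ge\frac{\tau}{2\nu^2}\,T^{-\alpha\chi}.
\]
Lemma~\ref{lem:add} gives $r_i\ge d_iT^{-\alpha\chi}/C_0\ge T$, a
contradiction.

For (b), a neighbor with $r_j\ge U$ has $r_j\ge2y_i$. Then
$r_j^i\ge r_j/2$ by (\ref{eq:del}), so
$p_jr_j^i\ge y_j/2\ge U^\alpha/(2\nu)$. Lemma~\ref{lem:add} gives
$r_i\ge\beta C_0T/(4\nu)\ge T$, again a contradiction.

\subsection{An upper bound that accounts for shielding}

Define
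\begin{align*}
h(\kappa)&=\min\{\alpha\kappa,\ \kappa-\alpha\chi\},\\
\Psi_b(\kappa)&=1-J(\kappa)-b\,(1-h(\kappa)).
\end{align*}
The function $h$ is concave. It has slope $1$ on $[0,\alpha]$ and equals
$\alpha\kappa$ for $\kappa\ge\alpha$.

\begin{lemma}\label{lem:up}
Let Assumption~\ref{as:2} hold. Suppose that $0<b<\theta/\alpha$ and
$\Psi_b(\kappa)<0$ for all $\kappa\ge0$. Then
$\E[\sup_{\rm NE}r_i\mid W_i=x]\lesssim x^b$ uniformly in $n$ and $x$,
and the ARE is bounded.
\end{lemma}
\begin{pf}
{\em Step 1: an integral estimate.} We claim that
\[
Q(x):=\int K(x,z)\min\{z^{\alpha b},z^bx^{-\alpha\chi b}\}\,\mu(dz)
\le C_1x^b
\]
for some $C_1$ and all $x\ge1$. By Assumption~\ref{as:2} and a dyadic
sum, the range $z\ge z_0$ contributes
$\lesssim x^{1+\theta}z_0^{\alpha b-\theta}$. Taking $z_0=1$ settles
bounded $x$. Taking $z_0=x^{\kappa_0}$ with
$\kappa_0=(1+\theta)/(\theta-\alpha b)$ shows that $z\ge x^{\kappa_0}$
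contributes $O(1)$.

At $z=x^\kappa$, the minimum equals $x^{bh(\kappa)}$. Split
$[0,\kappa_0]$ into intervals of length $\varepsilon$. The interval with
left end $\kappa$ contributes at most
$x^{b+\Psi_b(\kappa)+b\varepsilon+o(1)}$. The continuous function
$\Psi_b$ has a negative maximum on $[0,\kappa_0]$, so a small
$\varepsilon$ proves the claim.

{\em Step 2: a bound that is the same for all NEs.}
Let $A\ge1$, $t_i=AW_i^b$ and
$\psi(u,t)=\min\{u^\alpha,ut^{-\alpha\chi}\}$. For $i\notin S$ define, by
downward recursion on $|S|$,
\[
Z_i^S=t_i+\nu^2\sum_{j\sim i,\ j\notin S}
\psi\big(Z_j^{S\cup\{i\}},t_i\big).
\]
We claim that $r_i^S\le Z_i^S$ at every NE. This is clear if
$r_i\le t_i$. Otherwise, fix a neighbor $j\notin S$ and put
$u=r_j^{S\cup\{i\}}$. We have $r_j\ge u$, and
$r_j\ge\beta t_i^\alpha/\nu$ by (\ref{eq:y}) and (\ref{eq:harris}). Since
$p_j\le\nu r_j^{-\chi}$, these two bounds give
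$\beta p_ju\le\nu^2\psi(u,t_i)$. The claim follows by induction from
(\ref{eq:union}), because $\tau\le t_i$ and $\psi$ increases in $u$.

{\em Step 3: expectations.}
We show by the same induction that $\E[Z_i^S\mid W_i=x]\le2Ax^b$. The
variable $Z_j^{S\cup\{i\}}$ depends only on the weighted graph with
$S\cup\{i\}$ deleted. Given $W_j$, it is therefore independent of the
pair formed by $W_i$ and the indicator of the edge $ij$. As $\psi$ is
concave in $u$, Jensen's inequality gives
\begin{align*}
&\E[Z_i^S\mid W_i=x]\\
&\quad\le Ax^b+\nu^2\int K(x,z)\,\psi(2Az^b,Ax^b)\,\mu(dz)\\
&\quad\le Ax^b+2\nu^2A^{1-\alpha\chi}Q(x).
\end{align*}
The last line uses $\alpha\le1-\alpha\chi$. The induction closes if
$A^{\alpha\chi}\ge2\nu^2C_1$. Taking $S=\emptyset$ proves the first
assertion.

Given $W_i=x$, the degree $d_i$ is binomial with mean $\lesssim x$, so
$\E[d_i^{1/\chi}\mid W_i=x]\lesssim x^{1/\chi}$. H\"older's inequality
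gives $\E[d_i(Z_i^\emptyset)^\alpha\mid W_i=x]\lesssim x^{1+\alpha b}$.
This is $\mu$-integrable because $\alpha b<\theta$. Hence
$\E\sup_{\rm NE}\sum_id_iy_i\lesssim n$, and the ARE is bounded.
\end{pf}

\subsection{Lower bounds from the local limit}

We apply Lemma~\ref{lem:rule} repeatedly along $\cT$. Call a vertex
{\em $T$-certified} if this follows from finitely many uses of the
following rules:
\begin{itemize}
\item every vertex is $T$-certified for $T\le\tau$;
\item a vertex with at least $C_0T^{1+\alpha\chi}$ children is
$T$-certified;
\item a vertex with at least $C_0TU^{-\alpha}$ children that are
$U$-certified, where $U\ge C_0T^\alpha$, is $T$-certified.
\end{itemize}
A $T$-certified vertex is also certified at all lower levels. Let $V$
be the supremum of the certified levels of the root. Let $V_k$ be the
same supremum when only the first $k$ generations and levels at most
$k$ may be used. Then $V_k\uparrow V$.

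If the neighborhood of radius $k+\lceil2k/\tau\rceil$ of agent $i$ is a
tree, define $V_k(i)$ from that tree. Otherwise put $V_k(i)=0$. By
Lemma~\ref{lem:rule},
\begin{equation}\label{eq:cert}
r_i\ge V_k(i)\quad\text{at every NE}.
\end{equation}
Local convergence applies to the bounded local function $V_k(i)$.

Say that a weight $x$ {\em supports} $T$ if a vertex of weight $x$ is
$T$-certified with probability at least $1/2$.

\begin{lemma}\label{lem:low}
Let Assumption~\ref{as:2} hold.
\begin{itemize}
\item[(a)] For some $c>0$, all large $x$ support
$cx^{1/(1+\alpha\chi)}$.
\item[(b)] Suppose that all weights in an interval $B$ support $U$, and
that $\int_BK(x,z)\mu(dz)\ge m$. Then $x$ supports $T$ if
\[
U\ge C_0T^\alpha\quad\text{and}\quad m\ge\max\{16,\,4C_0TU^{-\alpha}\}.
\]
\item[(c)] If all large $x$ support $cx^b$, where $c>0$ and
$\alpha b\ge\theta$, then the ARE diverges.
\item[(d)] If there is $x_0$ such that all $x\ge x_0$ support every $T$,
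then risk is systemic.
\end{itemize}
\end{lemma}
\begin{pf}
By Chebyshev's inequality, a Poisson variable with mean $\lambda$ is at
least $\lambda/2$ with probability at least $1-4/\lambda$. This gives
(a), since the number of children has mean $\asymp x$. It also gives
(b), since the number of $U$-certified children is Poisson with mean at
least $m/2\ge8$.

For (c), apply local convergence to $\min(d_i,k)V_k(i)^\alpha$ and let
$k\to\infty$. By (\ref{eq:y}) and (\ref{eq:cert}), it suffices to show
that $\E[d_oV^\alpha]=\infty$. For a root of large weight $x$, the events
$V\ge cx^b$ and $d_o\ge N(x,1)/2$ have probabilities at least $1/2$ and
$3/4$. Hence $\E[d_oV^\alpha\mid W_o=x]\gtrsim x^{1+\alpha b}$, which is
not $\mu$-integrable.

For (d), for each $T$ there is $k$ with
$\Prob(V_k\ge T)>\mu([x_0,\infty))/3$. Apply local convergence and
(\ref{eq:cert}).
\end{pf}

\subsection{A proof of Theorem \ref{thm:2}}\label{sec:pf2}

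{\em Part (a).} If $\Delta>0$, continuity gives
$\kappa\in(\alpha,1/\alpha)$ with
$\eta:=1-J(\kappa)>\theta(1/\alpha-\kappa)>0$. Let $\bar b$ be the
supremum of the $b$ for which all large $x$ support $x^b$. By
Lemma~\ref{lem:low}(a), $\bar b>0$.

Suppose that $\bar b$ is finite and let $0<b<\bar b$. Apply
Lemma~\ref{lem:low}(b) with $B=[x^\kappa,\infty)$, $U=x^{\kappa b}$ and
$T=x^{b'}$. Its conditions hold for large $x$ whenever
$b'<\min\{\kappa b/\alpha,\ \eta+\alpha\kappa b\}$. Letting
$b\uparrow\bar b$ and using $\kappa>\alpha$, we get
$\bar b\ge\eta+\alpha\kappa\bar b$. So in all cases
\[
\bar b\ge\frac{\eta}{1-\alpha\kappa}>\frac\theta\alpha ,
\]
and the ARE diverges by Lemma~\ref{lem:low}(c).

Now let $J(1/\alpha)<1$, which implies $\Delta>0$. Choose
$\kappa>1/\alpha$ with $J(\kappa)<1$, and choose
$\kappa'\in(1,\alpha\kappa)$. Fix $0<b_0<1/(1+\alpha\chi)$. There is $x_0$
such that every $x\ge x_0$ supports $x^{b_0}$ and satisfies
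\[
N(x,x^\kappa)\ge16,\qquad x^{b_0(\alpha\kappa-\kappa')}\ge C_0 .
\]
Suppose that all $x\ge x_0$ support $x^b$, where $b\ge b_0$. For
$U=x^{\kappa b}$ and $T=x^{\kappa'b}$, we have $U^\alpha\ge C_0T$, and hence
also $U\ge C_0T^\alpha$. By Lemma~\ref{lem:low}(b), all $x\ge x_0$
support $x^{\kappa'b}$. By iteration they support every level, and
Lemma~\ref{lem:low}(d) applies. An assortative profile with
$\theta<\alpha$ has $J(1/\alpha)\le\theta/\alpha<1$.

{\em Part (b).} For $1<b<\theta/\alpha$, we have
$\Psi_b(\kappa)\le1-b+(\alpha b-\theta)\kappa<0$. Apply
Lemma~\ref{lem:up}.

{\em Part (c).} By the slope condition, $\Psi_{\theta/\alpha}$ is
nondecreasing on $[0,\alpha]$. Hence $\Psi_{\theta/\alpha}\le\Delta<0$ on
$[0,1/\alpha]$. In particular $J(1/\alpha)>1$, so
\[
b_*=\max_{0\le\kappa<1/\alpha}\frac{1-J(\kappa)}{1-h(\kappa)}
\]
is attained at some $\kappa_*<1/\alpha$, and $0<b_*<\theta/\alpha$.

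The function $\Psi_{b_*}$ is concave. It vanishes at $\kappa_*$ and is
negative at $1/\alpha$. Therefore
$\Psi_{b_*}(\kappa)\le-\delta(\kappa-\kappa_*)$ for some $\delta>0$ and all
$\kappa\ge1/\alpha$. Take $b=b_*+\varepsilon<\theta/\alpha$ with
$0<\varepsilon\le\delta$. Then $\Psi_b=\Psi_{b_*}-\varepsilon(1-h)$ is
negative on $[0,1/\alpha)$. For $\kappa\ge1/\alpha$,
\[
\Psi_b(\kappa)\le-\delta(\kappa-\kappa_*)
+\varepsilon\alpha(\kappa-1/\alpha)<0 .
\]
Lemma~\ref{lem:up} applies.

Finally, all slopes of a convex assortative profile are at most
$\theta$. The slope condition then holds, and $\Delta=1-J(1/\alpha)$.

\subsection{A proof of Theorem \ref{thm:1}}\label{sec:pf1}

By (\ref{eq:J}), $J(1/\alpha)=\sigma+\theta\chi/\alpha$. Part (b)
therefore follows from Theorem~\ref{thm:2}(a).

{\em Upper bounds.} Let $b_\sigma<b<\theta/\alpha$. The function $\Psi_b$
is piecewise linear, with breakpoints $\alpha$ and $1$ and final slope
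$\alpha b-\theta<0$. Moreover,
\begin{align*}
\Psi_b(0)&=1-b(1+\alpha\chi),\\
\Psi_b(\alpha)&=1-\alpha\sigma-b(1-\alpha^2),\\
\Psi_b(1)&=1-\sigma-b\chi .
\end{align*}
All three are negative by (\ref{eq:b}). Lemma~\ref{lem:up} gives the
upper bounds in (a) and (c).

{\em Lower bounds.} Write $b=b_\sigma$. We show that all large $x$
support $cx^b$ for some $c>0$. Divergence then follows from
Lemma~\ref{lem:low}(c). The lower bound in (c), with $c/2$ in place of
$c$, follows from (\ref{eq:cert}) and local convergence.

If $b=1/(1+\alpha\chi)$, the claim is Lemma~\ref{lem:low}(a). In the other
two cases we use the following consequence of (\ref{eq:K}): for some
$c_1>0$,
\begin{equation}\label{eq:win}
\int_{[z,2z]}K(x,x')\,\mu(dx')\ge c_1xz^{-\sigma},\quad1\le z\le x .
\end{equation}

\noindent $\circ$ {\em The case $b=(1-\sigma)/\chi$.}
Here $\sigma<1$. Let $B=[x,2x]$ and $m=c_1x^{1-\sigma}$. For large $x$,
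all weights in $B$ support $U_0=(2C_0)^{1/\chi}$ by
Lemma~\ref{lem:low}(a). Suppose that they all support some $U\ge U_0$,
and that $m\ge8C_0U^\chi$. Then they all support $2U$, by
(\ref{eq:win}) and Lemma~\ref{lem:low}(b). We can keep doubling until
$U^\chi>m/(8C_0)$, at which point $U\gtrsim x^b$.

\noindent $\circ$ {\em The case $b=(1-\alpha\sigma)/(1-\alpha^2)$.}
Here $b\ge1/(1+\alpha\chi)$ implies $\sigma\le1/(1+\alpha\chi)$. Hence
$\sigma<1$ and $\sigma\le b$. For a large constant $\Lambda$, put
\[
A=(C_0\Lambda^{-b})^{1/\chi},\qquad x_1=(4\Lambda)^{1/\chi}.
\]
We show that every $x\ge1$ supports $T=Ax^b$.

For $x\le x_1$, we have $T\le T_1:=(4^bC_0)^{1/\chi}$. By
Lemma~\ref{lem:low}(a), all $x\ge x_2$ support $T_1$, where $x_2$ does
not depend on $\Lambda$. For $x<x_2$, we have $T\le\tau$ once $\Lambda$ is
large.

For $x>x_1$, use induction on $\lceil\log_2x\rceil$. The interval
$B=[\Lambda x^\alpha,2\Lambda x^\alpha]$ lies in $[1,x/2]$, so its weights
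support $U=A(\Lambda x^\alpha)^b$. The choice of $A$ gives
\[
U=C_0T^\alpha,\qquad
TU^{-\alpha}=C_0\Lambda^{-(1+\alpha)b}x^{1-\alpha\sigma}.
\]
By (\ref{eq:win}) we may take
$m=c_1\Lambda^{-\sigma}x^{1-\alpha\sigma}\ge c_1x^{1-\sigma}$. Since
$\sigma<1$ and $\sigma<(1+\alpha)b$, the conditions of
Lemma~\ref{lem:low}(b) hold for all $x>x_1$ when $\Lambda$ is large. This
completes the induction.

\subsection{A proof of Theorem \ref{thm:3}}\label{sec:pf3}

Isolated agents play no role and are ignored.

{\em Lower bound.} Counting only the incidents that start at $i$ or at
a neighbor gives
\begin{equation}\label{eq:hop}
r_i\ge\tau+\tau\beta\sum_{j\sim i}p_j .
\end{equation}
Let $R_i=(\tau\beta d_i/(2\nu))^{1/(1+\chi)}$. If at least half of the
neighbors of $i$ have risk at most $R_i$, then (\ref{eq:hop}) gives
$r_i\ge R_i$. Otherwise, at least half of them have risk above $R_i$. In
both cases,
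\[
\sum_{j\sim i}(y_i+y_j)\ge\frac{d_iR_i^\alpha}{2\nu}.
\]
Summed over $i$, the left side equals $2\sum_id_iy_i$.

{\em Upper bound.} Every $y_j$ is at least $\tau^\alpha/\nu$. So
(\ref{eq:y}) and (\ref{eq:union}) give
$y_i^{1/\alpha}\lesssim\sum_{j\sim i}y_j$. Let
$Y=\langle d_i^{t\chi}y_j\rangle$. Since $1-s\chi/\alpha=t\chi$,
\[
\langle d_i^{-s\chi/\alpha}y_i^{1/\alpha}\rangle\lesssim Y .
\]
For $u\ge0$, H\"older's inequality now yields
\begin{align*}
\langle d_j^{u\chi}y_i\rangle
&=\big\langle(d_i^sd_j^u)^\chi\,
(d_i^{-s\chi/\alpha}y_i^{1/\alpha})^\alpha\big\rangle\\
&\lesssim M(s,u)^\chi\,Y^\alpha .
\end{align*}
For $u=t$, the left side equals $Y$ because the graph is undirected.
Hence $Y\lesssim M(s,t)$. Taking $u=0$ completes the proof.

\subsection{A proof of Theorem \ref{thm:4}}\label{sec:pf4}

Along a sequence with tail index $\theta$, the moment $M(s)$ is bounded
for $s<\theta$. By Fatou's lemma it tends to infinity for $s\ge\theta$.
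Theorem~\ref{thm:3} with $t=0$ thus gives sufficiency in (a), and its
lower bound gives necessity in (d).

For a non-assortative graph, integrating the defining inequality gives
$M(s,s)\le M(s)^2$. Theorem~\ref{thm:3} with $s=t=\alpha/(1-\alpha^2)$
then gives sufficiency in (b).

For a locally tree-like sequence, Lemma~\ref{lem:rule}(a) shows that,
for each $k$ and any choice of NEs,
\[
\liminf_n\ARE\gtrsim
\liminf_n\big\langle\min(d_i,k)^{\alpha/(1+\alpha\chi)}\big\rangle .
\]
The implied constant does not depend on $k$. Letting $k\to\infty$ gives
necessity in (c).

The other four implications need examples. We use four types of blocks,
each with maximum degree $D\ge4$. The estimates below hold at every NE.
It suffices to check them for large $D$.

\noindent $\circ$ {\em Regular graphs.}
Take a $D$-regular graph of girth greater than
$2\lceil4D^{1/\chi}/\tau\rceil$. Regular graphs of any degree and
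arbitrarily large girth exist \cite{ES}. Let $R$ be the least risk, and
suppose that $R\le D^{1/\chi}$. By Lemma~\ref{lem:rule}(a), $R\to\infty$
with $D$, so $R\ge C_0(2R)^\alpha$. Lemma~\ref{lem:rule}(b) with $U=R$ and
$T=2R$ would contradict minimality unless $D<2C_0R^\chi$. In all cases,
$\ARE\gtrsim D^{\alpha/\chi}$.

\noindent $\circ$ {\em Subdivided regular graphs.}
Insert one new agent into each edge of the previous graph. Among the
original agents, let $i$ have the least risk $R$, and suppose that
$R\le D^{1/(1-\alpha^2)}$. Again $R\to\infty$, so
$y_i\le\nu R^\alpha\le R/2$.

Let $j$ be the new agent between $i$ and an original agent $i'$. Apply
(\ref{eq:harris}) in $G-i$, and then (\ref{eq:del}), to get
\[
r_j^i\ge\beta p_{i'}r_{i'}^i\ge\beta y_{i'}/2\gtrsim R^\alpha .
\]
By (\ref{eq:del}), $r_j\lesssim r_j^i$, so
$p_jr_j^i\gtrsim R^{\alpha^2}$. Lemma~\ref{lem:add} gives
$R\gtrsim DR^{\alpha^2}$. In all cases,
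$\ARE\gtrsim D^{\alpha/(1-\alpha^2)}$.

\noindent $\circ$ {\em Stars.}
The center has risk $R=\tau+\tau\beta\sum_jp_j$, where $j$ ranges over the
leaves. By (\ref{eq:harris}), $p_j\lesssim R^{-\alpha\chi}$. Hence
$R\lesssim D^{1/(1+\alpha\chi)}$. Each leaf has risk at most $\tau+R$, so
$\ARE\lesssim D^{\alpha/(1+\alpha\chi)}$.

\noindent $\circ$ {\em Cliques.}
Let $R=1+\sum_kp_k$. An incident that starts at $k\ne i$ reaches $i$
only if $k$ is open. Together with (\ref{eq:hop}), this gives
$r_i\asymp R$ for all $i$. Hence $R\lesssim1+DR^{-\chi}$, and
$\ARE\lesssim D^{\alpha/(1+\chi)}$.

For each type, let the $n$th graph be a disjoint union of blocks with
$D=2^k$, $2\le k\le n+1$. Choose the multiplicities so that the blocks
with $D=2^k$ hold a share $\asymp2^{-k\theta}$ of the edges. This
sequence has tail index $\theta$, and its ARE is the edge-weighted
average of the AREs of the blocks.

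The first two types give divergence for $\theta\le\alpha/\chi$ and
$\theta\le\alpha/(1-\alpha^2)$, respectively. The second sequence is
non-assortative, since all its degrees are at least two and each edge
has an end of degree two. The last two types give boundedness for
$\theta>\alpha/(1+\alpha\chi)$ and $\theta>\alpha/(1+\chi)$, respectively,
and a union of stars has no cycles. This proves the theorem.

\section{Numerical Examples}\label{sec:num}

We evaluate the formulas for $p(a)=\epsilon^\gamma/(a+\epsilon)^\gamma$.
No simulation is involved. Table~\ref{tab:num} lists the critical
degree exponents. They do not depend on $\tau$, $\beta$, $L$ or
$\epsilon$.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
\hline
The ARE is bounded for & $\gamma=1/2$ & $\gamma=1$ & $\gamma=9$\\
\hline
all networks & 4.000 & 3.000 & 2.111\\
all non-assortative networks & 3.200 & 2.667 & 2.101\\
the neutral random graph & 2.667 & 2.500 & 2.100\\
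some locally tree-like network & 2.545 & 2.400 & 2.092\\
some network & 2.500 & 2.333 & 2.053\\
\hline
\end{tabular}
\caption{Critical values of the degree exponent $2+\theta$.}
\label{tab:num}
\end{table}

Take $\gamma=1$ and the tunable kernel. At degree exponent $2.6$, the
neutral graph ($\sigma=0.6$) has a bounded ARE, while risk is systemic
for $\sigma<0.4$. At degree exponent $2.45$, risk is systemic in the
neutral graph, while the ARE is bounded for $\sigma>0.65$.

As a second example, let $N(x,1)$ be proportional to $x$, and let the
weights at the two ends of an edge have a Gaussian copula with
correlation $\rho\in[0,1)$. Then $N(x,z)$ increases in $x$, and the
Gaussian tail estimate gives
\[
J(\kappa)=\theta\,\frac{(\sqrt\kappa-\rho)_+^2}{1-\rho^2}.
\]
This profile is convex, with slope at most $\theta$ at $\alpha$. The
maximum defining $\Delta$ is attained at
$\kappa=\min\{1/\alpha,1/\rho^2\}$. By Theorem~\ref{thm:2}, the ARE is
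bounded for $\theta>\theta_c$ and diverges for $\theta<\theta_c$, where
\[
\theta_c=
\begin{cases}
\dfrac{\alpha(1-\rho^2)}{(1-\rho\sqrt\alpha)^2},&\rho\le\sqrt\alpha,\\[2mm]
\alpha/\chi,&\rho\ge\sqrt\alpha .
\end{cases}
\]
A correlation of $\sqrt{1-\chi}$ thus already yields the worst possible
critical exponent. For $\gamma=1$ and degree exponent $2.6$, the
transition occurs at $\rho\approx0.135$.

\section{Conclusion}

When the optimal infection probability is of order $r^{-\chi}$ with
$0<\chi<1$, degree correlations can decide whether the equilibrium ARE
of a scale-free network stays bounded. In random graphs with the
tunable kernel, assortativity is bad and disassortativity is good, and
we found the exact boundary. This agrees in direction with the local
analysis of \cite{La} for $\chi<1$. For arbitrary graphs we found the
sharp exponents between which the wiring matters.

Our results compare phases, and they do not rank the finite values of
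the ARE within the bounded phase. For general mixing profiles they
leave open the case $\Delta=0$, as well as the exact threshold when the
convexity or slope condition of Theorem~\ref{thm:2}(c) fails. The full
extent of the systemic phase is also open.

\end{document}
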